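# Does Distance-Dependent Gaussian Noise Make a Steady Formation Purely Differentially Private?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian noise of fixed variance provides only approximate differential privacy. This paper shows that feedback combined with distance-dependent Gaussian noise can provide pure privacy. Single-integrator agents on a connected graph run a mean-square stable linear quadratic regulator (LQR) with constant weights. The variance of each link is affine in the squared distance, and the private formation offsets lie in a bounded set. An eavesdropper records, up to a common translation, all messages received during $T$ steps of steady-state operation. This record is proven to be $(\epsilon,0)$-differentially private, although no noise is injected. For each adjacent pair of databases, large $T$ and $0\le\delta\le 1/2$, the smallest valid $\epsilon$ has exact order $\min\{T^2,\,T+\ln(1/\delta)\}$. Pure privacy is lost if the variance does not depend on distance.

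**Keywords:** Formation control, pure differential privacy, communication noise, heavy tails, multi-agent systems.

## 1. Introduction

Agents that keep a formation must exchange their positions, and these messages expose the geometry that the group is trying to hold. Differential privacy (DP) measures this exposure by two parameters (Dwork and Roth, 2014). The budget $\epsilon$ limits the evidence carried by an observation, while $\delta$ allows rare observations to exceed the limit. Pure DP is the case $\delta=0$, in which no observation is exempt.

Pure DP in cooperative control is normally obtained by injecting Laplace noise (Huang et al., 2012; Nozari et al., 2017; Wang et al., 2026), whereas Gaussian designs require $\delta>0$ (Hawkins and Hale, 2020). Results that use the noise already present in an analogue channel also have $\delta>0$ (Liu and Simeone, 2021). Closest to this paper, Ma et al. (2026a) derived a Gaussian link model whose variance grows with inter-agent distance, and studied $(\epsilon,\delta)$-DP of the formation offsets under an LQR law on a tree. Ma et al. (2026b) refined the model and studied $(\epsilon,\delta)$-DP of the LQR weights. The privacy bound of Ma et al. (2026a) replaces the variance by its constant lower bound, so the distance dependence contributes nothing to it.

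In a feedback loop, however, distance-dependent noise is multiplicative. Such noise produces power-law tails in stochastic recursions (Kesten, 1973; Goldie, 1991), in conditionally heteroskedastic time series (Borkovec and Klüppelberg, 2001; Matsui and Pedersen, 2019) and in averaging networks with fading links (Wang and Elia, 2012). Deliberately added heavy-tailed noise is, in turn, a known privacy tool (Nissim et al., 2007; Ito et al., 2021; Zawacki and Abed, 2025). This suggests a question: can the loop itself convert Gaussian channel noise into pure privacy, even against an eavesdropper who hears exactly what the agents hear?

The answer is affirmative for constant weights, a mean-square stable loop and bounded offsets, when a finite steady-state window is observed up to translation. Three results are established on every connected graph.

1. The stationary density of the formation obeys a two-sided power law, and its logarithm is uniformly Lipschitz in the offsets (Theorem 1).
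2. A window of $T$ steps is private with a budget of order $\min\{T^2,T+\ln(1/\delta)\}$, including $\delta=0$ (Theorem 2).
3. This order is exact for each adjacent pair, large $T$ and $\delta\le1/2$ (Theorem 3). The pure budget is therefore quadratic in the listening time.

Composition over steps cannot give the pure guarantee, because each message is Gaussian given the current state. The protection comes from the unobserved past. Hidden iterates also underlie privacy amplification by iteration (Feldman et al., 2018) and the Markov chain analysis of Şimşekli et al. (2024), which yield Rényi and $(0,\delta)$ guarantees, respectively. No earlier result known to the author obtains $\delta=0$ for unquantised messages from Gaussian channel noise alone.

**Notation:** $\|\cdot\|$ is the Euclidean or induced norm, and $\langle y\rangle=(1+\|y\|^2)^{1/2}$. The variation measure of a signed measure $\mu$ is $|\mu|$. A kernel or measure may share its symbol with its density. The positive constants $c,C$ may change from line to line. They depend on the dimension, graph, controller, noise parameters and radius of the set of databases. Unless stated otherwise, they do not depend on the database, the record, $T$ or $\delta$.

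## 2. Preliminaries and Problem Statement

### 2.1 Multi-agent Systems

There are $N\ge2$ agents with positions in $\mathbb R^n$ and dynamics
$$x_i(t+1)=x_i(t)+u_i(t).\tag{1}$$
Agent $i$ has neighbour set $\mathcal N_i$ and degree $\nu_i$. Each edge carries a desired value $d_{ij}=-d_{ji}$ of $x_i-x_j$.

**Assumption 1.** The communication graph is undirected and connected.

Fix an oriented spanning tree, and let $B$ be the Kronecker product of its incidence matrix with $\mathbf I_n$. The shape of the formation is $y=Bx\in\mathbb R^m$, where $m=n(N-1)$. It has one block $y_e=x_i-x_j$ for each tree edge $e=(i,j)$.

### 2.2 Communication Noise Model

The reception model is that of Ma et al. (2026a), with independent directed links as in Ma et al. (2026b). Agent $i$ receives from $j\in\mathcal N_i$ the message
$$\hat x_{ij}(t)=x_j(t)+s_{ij}(t)z_{ij}(t),\qquad s_{ij}^2(t)=\sigma_{ij}\|x_i(t)-x_j(t)\|^2+r_{ij},\tag{2}$$
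where $\sigma_{ij},r_{ij}>0$ and the $z_{ij}(t)$ are independent standard Gaussian vectors.

### 2.3 Differential Privacy

The database $D$ stacks one offset $d_{ij}$ per edge. It belongs to a closed ball $\mathcal D$ centred at zero, of arbitrary fixed radius.

**Definition 1.** Two databases are adjacent if they differ on exactly one edge and $\|D-D'\|_1\le\theta$.

The eavesdropper knows the graph, the controller and the noise parameters, and records every $\hat x_{ij}(t)$ with $0\le t<T$. It has no prior information on the absolute position of the group. The output $\mathcal M_T(D)$ is accordingly the record up to a common translation, that is, the collection of all differences between recorded messages.

**Definition 2.** The budget $\epsilon_T(\delta;D,D')$ is the least $\epsilon\in[0,\infty]$ such that
$$\mathbb P[\mathcal M_T(D)\in O]\le \mathrm e^{\epsilon}\,\mathbb P[\mathcal M_T(D')\in O]+\delta\tag{3}$$
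for all measurable $O$, and likewise with $D,D'$ exchanged. The mechanism is $(\epsilon,\delta)$-DP if this budget is at most $\epsilon$ for all adjacent pairs.

### 2.4 Problem Statement

**Problem 1.** For the LQR formation law in steady state, with (2) as the only source of randomness:

1. decide whether $\epsilon_T(0;D,D')$ is finite;
2. determine the order of $\epsilon_T(\delta;D,D')$ in $T$ and $\delta$.

Two known results on Markov chains will be used.

**Lemma 1** (Hairer and Mattingly, 2011, Theorems 1.3 and 3.2). *Let a Markov kernel $P$ and a function $V\ge0$ satisfy $PV\le\lambda V+C_0$ with $0<\lambda<1$. Suppose that, for some $R>2C_0/(1-\lambda)$, the measures $P(y,\cdot)$ with $V(y)\le R$ dominate a common measure of mass $\alpha>0$. Then $P$ has a unique stationary law, this law integrates $V$, and*
$$\int(1+V)\,d|\mu P^t|\le C\rho^t\int(1+V)\,d|\mu|$$
*for every signed measure $\mu$ of total mass zero. Here $C$ and $\rho<1$ depend only on $\lambda,C_0,R,\alpha$.*

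**Lemma 2** (Dedecker and Gouëzel, 2015, Theorem 2). *Let $y(t)$ be a stationary, irreducible, aperiodic and geometrically ergodic Markov chain, and let $\psi$ be bounded. There is $c>0$ such that, for all $a>0$ and $T\ge1$,*
$$\mathbb P\Big[\Big|T^{-1}\sum_{t<T}\psi(y(t))-\mathbb E\psi(y(0))\Big|>a\Big]\le2\mathrm e^{-ca^2T}.$$

## 3. Main Results

The closed loop is first written as a random affine recursion. Its stationary density is then estimated, and the estimate is used to solve Problem 1.

### 3.1 Cooperative Control Algorithm

The controller is Algorithm 1 of Ma et al. (2026a), whose weighting sequence is denoted here by $\gamma(t)>0$. Given a horizon $H\ge2$ and $Q_i,R_i\succ0$, agent $i$ applies the first input of the sequence minimising
$$\sum_{p=0}^{H-1}\Big(\|R_i^{1/2}u_i(t+p)\|^2+\gamma(t)\sum_{j\in\mathcal N_i}\|Q_i^{1/2}(x_i(t+p)-\hat x_{ij}(t)-d_{ij})\|^2\Big).$$
This is a regulation problem towards the average of the points $\hat x_{ij}(t)+d_{ij}$. If $X_{i,t}\succ0$ is its Riccati matrix with $H-1$ stages remaining, then
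$$x_i(t+1)=F_{i,t}x_i(t)+G_{i,t}\sum_{j\in\mathcal N_i}(\hat x_{ij}(t)+d_{ij}),\tag{4}$$
where $F_{i,t}=(R_i+X_{i,t})^{-1}R_i$ and $G_{i,t}=(\mathbf I-F_{i,t})/\nu_i$. The matrix $R_i^{1/2}F_{i,t}R_i^{-1/2}$ is symmetric with spectrum in $(0,1)$. In particular, $G_{i,t}$ is invertible.

**Assumption 2.** The weight $\gamma(t)\equiv\gamma$ is constant, and the loop is mean-square stable: if all $d_{ij}$ and $r_{ij}$ are set to zero, then $\mathbb E\|y(t)\|^2\to0$ from every initial state.

**Remark 1.** If $Q_i$ and $R_i$ commute, Assumption 2 holds for all small $\gamma$. Indeed, $G_{i,t}=\gamma(H-1)R_i^{-1}Q_i+O(\gamma^2)$. In expectation, one step therefore reduces the sum of $\|x_i-x_j\|^2$ over the edges by a fraction at least $c\gamma-O(\gamma^2)$, with $c$ independent of $\gamma$.

Under Assumption 2, write $F_i,G_i$ for the constant gains. There are $0<\lambda_-\le\lambda_+<1$ such that
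$$c\lambda_-^t\|z\|\le\|F_i^tz\|\le C\lambda_+^t\|z\|.\tag{5}$$
The noise in (2) has the same conditional law as $\sqrt{\sigma_{ij}}\,Z(x_i-x_j)+\sqrt{r_{ij}}\,z$, where the matrix $Z$ and the vector $z$ have independent standard normal entries. Hence, in law,
$$y(t+1)=A_ty(t)+b_D+\zeta_t.\tag{6}$$
Here $b_D$ is linear in $D$. The $A_t$ and $\zeta_t$ are independent copies of a Gaussian matrix $A$ and of a centred nondegenerate Gaussian vector $\zeta$, whose laws do not involve $D$. The transition density $P_D(y,z)$ is Gaussian with covariance
$$\Sigma(y)=B\,\mathrm{diag}\{v_iG_iG_i^\top\}B^\top,\qquad c\langle y_e\rangle^2\le v_i\le C\langle y\rangle^2,\tag{7}$$
where $v_i=\sum_js_{ij}^2$ and $e$ is any tree edge at $i$. For fixed $t$ and $a>0$, (6) gives $\mathbb E_y\langle y(t)\rangle^a\le C_{t,a}\langle y\rangle^a$, where $\mathbb E_y$ refers to the initial state $y$.

### 3.2 Steady-State Analysis

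A short edge produces little noise even when the rest of the formation is large, so $\Sigma(y)$ can be badly conditioned. The first lemma shows that a bounded number of steps removes this difficulty.

**Lemma 3.** *Under Assumptions 1 and 2, there is an integer $t_*$ such that, for every $M>0$,*
$$P_D^{t_*}(y,z)\le C_M\langle z\rangle^{-m}\min\{1,\langle y\rangle/\langle z\rangle\}^M,\tag{8}$$
$$P_D^{t_*}(y,z)\ge c\langle y\rangle^{-m}\quad\text{if }\langle z\rangle\le\langle y\rangle.\tag{9}$$

**Proof.** *Step 1: noise spreads along the tree.* Let the tree edges $e,e'$ coincide or share a vertex. By (7), the conditional covariance of $y_e(t+1)$ is at least $c\langle y_{e'}(t)\rangle^2\mathbf I$. Therefore
$$\mathbb E[\langle y_e(t+1)\rangle^{-1/2}\mid y(t)]\le C\langle y_{e'}(t)\rangle^{-1/2}.$$
Chaining this bound from a longest block of $y$ gives
$$\mathbb E_y\max_e\langle y_e(t)\rangle^{-1/2}\le C_t\langle y\rangle^{-1/2},\qquad t\ge N.\tag{10}$$

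*Step 2: a one-step bound.* Put $U(y)=\prod_e(\langle y\rangle/\langle y_e\rangle)^n\ge1$. For $0<a<1$, the averages of $U^a$ over spheres centred at zero are bounded. This holds because $U(y)\le\prod_e(\|y\|/\|y_e\|)^n$ and $\prod_e\|y_e\|^{-na}$ is locally integrable.

The maximal minors of a tree incidence matrix are $\pm1$, so the Cauchy–Binet formula gives
$$\det\Sigma\ge c\Big(\sum_j\prod_{i\ne j}v_i\Big)^n.$$
Assign a longest tree edge to both of its ends. Assign to every other vertex the first edge on its path towards that edge. Each remaining tree edge is then used once. Choosing $j$ to be a vertex assigned a shortest edge, and applying (7), yields
$$\langle y\rangle^m(\det\Sigma)^{-1/2}\le CU(y)\big(\min_e\langle y_e\rangle/\langle y\rangle\big)^n\le CU(y)^\beta,\qquad\beta=1-1/N.$$
The mean of $P_D(y,\cdot)$ has norm at most $C\langle y\rangle$, and $\Sigma\preceq C\langle y\rangle^2\mathbf I$. Consequently,
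$$P_D(y,z)\le CU(y)^\beta\langle y\rangle^{-m}\mathrm e^{-c\|z\|^2/\langle y\rangle^2}.\tag{11}$$

*Step 3: removing $U$.* Fix $\beta'\in(\beta,1)$. The bound (11) is radial in $z$, so $\mathbb E_yU(y(1))^{\beta'}\le CU(y)^\beta$. By Jensen's inequality,
$$\mathbb E_yU(y(1))^{a}\le CU(y)^{a\beta/\beta'},\qquad0<a\le\beta'.$$
Moreover, $U(y)^{1/(4m)}\le\langle y\rangle^{1/4}\max_e\langle y_e\rangle^{-1/4}$. Thus (10) and the Cauchy–Schwarz inequality give $\mathbb E_yU(y(N))^{1/(4m)}\le C$. Choose $p$ with $(\beta/\beta')^p\le1/(4m)$, and set $t_*=N+p+1$. Iterating the last display $p$ times gives
$$\sup_y\mathbb E_yU(y(t_*-1))^{\beta'}\le C.$$
The right side of (11) is at most $C_MU(y)^\beta\langle z\rangle^{-m}\min\{1,\langle y\rangle/\langle z\rangle\}^M$. Applying this to the last of the $t_*$ steps, and using Hölder's inequality with exponent $\beta'/\beta$, proves (8).

By (10) and Markov's inequality, with probability at least $1/2$ all $\langle y_e(t_*-1)\rangle$ lie in $[c\langle y\rangle,C\langle y\rangle]$. On this event, the last step has covariance comparable to $\langle y\rangle^2\mathbf I$ and mean of norm at most $C\langle y\rangle$. This proves (9). ∎

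The next lemma constructs an invariant norm of the kind studied by Protasov (2008).

**Lemma 4.** *Under Assumptions 1 and 2, there are $\kappa>2$ and a norm $\|\cdot\|_*$ such that $h=\|\cdot\|_*^\kappa$ satisfies $\mathbb Eh(Ay)=h(y)$ for all $y$.*

**Proof.** Let $\Pi_t=A_{t-1}\cdots A_0$. By submultiplicativity,
$$\phi(a):=\lim_t(\mathbb E\|\Pi_t\|^a)^{1/t}=\inf_t(\mathbb E\|\Pi_t\|^a)^{1/t}.$$
This function is finite and log-convex, and $\phi(2)<1$. For unit $y$, some coordinate of $Ay$ has variance at least $c^2$. Hence $\phi(a)\ge c^a\mathbb E|\xi|^a\to\infty$ as $a\to\infty$, where $\xi$ is standard normal. It follows that $\phi(\kappa)=1$ for some $\kappa>2$, and then $\mathbb E\|\Pi_t\|^\kappa\ge1$ for all $t$.

For $0<\lambda<1$, the function $h_\lambda(y)=\sum_{t\ge0}\lambda^t\mathbb E\|\Pi_ty\|^\kappa$ is the $\kappa$th power of a norm, and
$$h_\lambda(y)=\|y\|^\kappa+\lambda\mathbb Eh_\lambda(Ay).$$
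Summing over a basis shows that its maximum on the unit sphere is at least $c/(1-\lambda)$. Divide by this maximum and let $\lambda\uparrow1$ along a subsequence. The Arzelà–Ascoli theorem and dominated convergence give a nonzero seminorm whose $\kappa$th power $h$ satisfies $\mathbb Eh(Ay)=h(y)$.

Suppose $h(y)=0$ with $y\ne0$. Then $\Pi_{N+1}y$ lies almost surely in a proper subspace. However, by the spreading argument of Step 1 above, all blocks of $\Pi_Ny$ are almost surely nonzero. So $\Pi_{N+1}y$ has a density, a contradiction. ∎

**Theorem 1.** *Under Assumptions 1 and 2, $y(t)$ has a unique stationary law $\pi_D$ for each $D\in\mathcal D$. The total variation distance from $P_D^t(y,\cdot)$ to $\pi_D$ is at most $C\rho^t\langle y\rangle^{\kappa-1}$, with $\rho<1$. The continuous density $p_D$ of $\pi_D$ satisfies, for all $y$ and all $D,D'\in\mathcal D$,*
$$c\langle y\rangle^{-m-\kappa}\le p_D(y)\le C\langle y\rangle^{-m-\kappa},\tag{12}$$
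$$|\ln p_D(y)-\ln p_{D'}(y)|\le C\|D-D'\|.\tag{13}$$

**Proof.** *Step 1: ergodicity.* Let $V=\|\cdot\|_*^{\kappa-1}$. For $y\ne0$, the variable $\|Ay\|_*$ is not constant. Lemma 4, the strict Jensen inequality and compactness of the sphere give $\mathbb EV(Ay)\le\lambda V(y)$ with $\lambda<1$. Minkowski's inequality then gives $P_DV\le\lambda'V+C$ with $\lambda'<1$.

The transition densities are bounded below on compact sets, so Lemma 1 applies uniformly in $D$. They are also bounded and continuous, so $p_D(z)=\int P_D(y,z)\,\pi_D(dy)$ is continuous.

*Step 2: upper tail bounds.* Let finite signed measures $\mu,g$ satisfy $\mu=\mu P_D+g$. It is claimed that, for $R>0$,
$$|\mu|\{\langle y\rangle\ge R\}\le C\,\Xi R^{-\kappa},\qquad\Xi=\int\langle y\rangle^{\kappa-1}d|\mu|+\int\langle y\rangle^\kappa d|g|.\tag{14}$$
Define
$$h_R=\frac{h}{1+R^{-\kappa}h},\qquad J_R(y)=h_R(y)-\mathbb Eh_R(Ay),\qquad I_R(y)=P_Dh_R(y)-\mathbb Eh_R(Ay).$$
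As a function of $h$, $h_R$ is bounded, strictly concave and $1$-Lipschitz. Therefore $J_R(y)=R^\kappa J_1(y/R)$ is continuous, nonnegative, and positive for $y\ne0$. Also,
$$|I_R(y)|\le\mathbb E|h(Ay+b_D+\zeta)-h(Ay)|\le C\langle y\rangle^{\kappa-1}.$$
Integrating $h_R$ against $|\mu|\le|\mu|P_D+|g|$ gives $\int J_R\,d|\mu|\le C\Xi$. Thus $|\mu|\{R\le\|y\|\le2R\}\le C\Xi R^{-\kappa}$. Dyadic summation proves (14) for $R\ge2$, and the case $R<2$ is trivial. In particular, taking $g=0$ gives $\pi_D\{\langle y\rangle\ge R\}\le CR^{-\kappa}$.

*Step 3: lower tail bound.* First let $D=0$. By stationarity and dominated convergence, as $R\to\infty$,
$$\int J_R\,d\pi_0=\int I_R\,d\pi_0\longrightarrow\int\mathbb E[h(Ay+\zeta)-h(Ay)]\,\pi_0(dy).$$
The limit is an analogue of the constant of Goldie (1991). It is positive, because $h$ is convex and not affine, while $\zeta$ is centred with full support.

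Since $h-R^{-\kappa}h^2\le h_R\le h$, one has $J_R(y)\le CR^{-\kappa}\|y\|^{2\kappa}$. By Step 2, the region $\|y\|\le aR$ contributes at most $Ca^\kappa$ to $\int J_R\,d\pi_0$. Elsewhere $J_R\le R^\kappa$. Fixing a small $a$ proves, for $D=0$,
$$\pi_D\{\|y\|>R\}\ge cR^{-\kappa},\qquad R\ge1.\tag{15}$$

For general $D$, run (6) from zero with the same randomness for the databases $D$ and $0$. Given the matrices $A_t$, the difference $y^D(t)-y^0(t)$ is deterministic and $y^0(t)$ is symmetric. Hence
$$\mathbb P[\|y^D(t)\|>R]\ge\tfrac12\mathbb P[\|y^0(t)\|>R].$$
Letting $t\to\infty$ gives (15) for all $D$.

*Step 4: density bounds.* Write $p_D(z)=\int P_D^{t_*}(y,z)\,\pi_D(dy)$. Step 2 and (8) with $M=\kappa+1$ give the upper bound in (12). By Steps 2 and 3, the annulus $\langle z\rangle\le\langle y\rangle\le C\langle z\rangle$ has mass at least $c\langle z\rangle^{-\kappa}$ when $C$ is large. Then (9) gives the lower bound.

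*Step 5: dependence on $D$.* Put
$$\vartheta=\|D-D'\|,\qquad\mu=\pi_D-\pi_{D'},\qquad g=\pi_{D'}(P_D-P_{D'}),$$
so that $\mu=\mu P_D+g$. The two kernels differ only by a shift of the mean of size at most $C\vartheta$. By (7), $\|\Sigma^{-1/2}\|\le C\max_e\langle y_e\rangle^{-1}\le C$. Differentiating the Gaussian density along the shift shows that $|P_D-P_{D'}|$ is at most $\vartheta$ times a bound of the form (11), and that
$$\int\langle z\rangle^\kappa|P_D-P_{D'}|(y,z)\,dz\le C\vartheta\langle y\rangle^\kappa\max_e\langle y_e\rangle^{-1}.$$
Using (12) and the bounded spherical averages of $U^\beta$,
$$|g(z)|\le C\vartheta\int\langle y\rangle^{-2m-\kappa}\mathrm e^{-c\|z\|^2/\langle y\rangle^2}dy\le C\vartheta\,p_D(z),$$
$$\int\langle z\rangle^\kappa d|g|\le C\vartheta\sum_e\int\langle y\rangle^{-m}\|y_e\|^{-1/2}dy\le C\vartheta.$$
The measure $g$ has mass zero. Lemma 1 therefore gives $\mu=\sum_{t\ge0}gP_D^t$ and $\Xi\le C\vartheta$ in (14). Finally, write
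$$\mu=\mu P_D^{t_*}+\sum_{t<t_*}gP_D^t.$$
The density of the first term is at most $C\vartheta p_D$ in absolute value, by (8), (12) and (14). The same holds for each remaining term, since $|g|\le C\vartheta\pi_D$ and $\pi_D$ is stationary. Thus $p_{D'}\le(1+C\vartheta)p_D$. Exchanging $D$ and $D'$ proves (13). ∎

**Remark 2.** Since $\kappa>2$, the steady formation has finite variance. Its mean is $(\mathbf I-\mathbb EA)^{-1}b_D$, which is the desired shape whenever the offsets are realisable. By (13), one exact snapshot of the shape is purely private.

### 3.3 Privacy Analysis

Index the $K\le CT$ recorded messages by $k=(i,j,t)$, and denote their values by $w=(w_k)$. Given $D$, $w$ and the hidden initial state $x=x(0)$, equation (4) determines all states in the window. It therefore determines
$$s_k=s_{ij}(t),\qquad q_k=\|w_k-x_j(t)\|^2/s_k^2.$$
Set
$$f_D(x,w)=p_D(Bx)\prod_k(2\pi s_k^2)^{-n/2}\mathrm e^{-q_k/2},\qquad\Phi_D(w)=\int f_D(x,w)\,dx.\tag{16}$$

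Fix one message $k_0=(i_0,j_0,0)$, and translate coordinates so that it takes a prescribed value. The map $x\mapsto(Bx,x_{j_0})$ has determinant $\pm1$. Hence, in steady state, $p_D(Bx)$ times the factor $k_0$ is the probability density of $x$ in these coordinates.

By the chain rule, $f_D$ is the joint density of $x$ and the other messages, and $\Phi_D$ is the density of $\mathcal M_T(D)$. Every factor in the product is bounded, so $0<\Phi_D\le C^T$.

The key estimate concerns $S(x)=\sum_kq_k/s_k$. It holds for every record, however unlikely. The idea is that large residuals $q_k$ can be explained by a larger hidden state, which raises the variances.

**Lemma 5.** *Under Assumptions 1 and 2, for all $w$, $T\ge1$ and $D\in\mathcal D$,*
$$\int S(x)f_D(x,w)\,dx\le CT^2\,\Phi_D(w).\tag{17}$$

**Proof.** Write $f(x)=f_D(x,w)$.

*Step 1: a direction that stretches every link.* Let $\lambda_i$ be the largest eigenvalue of the diagonalisable matrix $F_i$, with spectral projector $\Theta_i$. By avoiding countably many proper subspaces, choose $\omega\in\mathbb R^{nN}$ such that, for all neighbours $i,j$ and all $t\ge0$,
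$$\Theta_i\omega_i\ne0,\qquad\Theta_i\omega_i\ne\Theta_j\omega_j,\qquad F_i^t\omega_i\ne F_j^t\omega_j.$$
Since $\lambda_i^{-t}F_i^t\to\Theta_i$, the number $a_k=\sqrt{\sigma_{ij}}\|F_i^t\omega_i-F_j^t\omega_j\|$ is comparable to $\max\{\lambda_i,\lambda_j\}^t$, uniformly in $t$. Consequently,
$$\|F_j^t\omega_j\|\le Ca_k,\qquad\tau_0^{-1}\le a_k\le C,\qquad\text{where }\tau_0=\mathrm e^{CT}.\tag{18}$$

*Step 2: the effect of a shift.* Fix $x$, and put $L_k=s_k/a_k$ and $\tau_l=4^l\tau_0$ for $l\ge0$. Primes denote values at $x+\tau_l\omega$. This shift adds $\tau_lF_i^t\omega_i$ to $x_i(t)$.

Let $\eta_k=\tau_l/L_k$. Since $s_k$ is the norm of the vector $(\sqrt{\sigma_{ij}}(x_i(t)-x_j(t)),\sqrt{r_{ij}})$, the triangle inequality and (18) give
$$|1-\eta_k|\,s_k\le s_k'\le s_k+C\tau_l\le C\tau_ls_k,\qquad|1-\eta_k|\sqrt{q_k'}\le\sqrt{q_k}+C\eta_k.$$
It follows that
$$q_k'\le\begin{cases}q_k/2+C,&\eta_k\ge4,\\ q_k+C\eta_kq_k+C,&\eta_k\le1/4.\end{cases}\tag{19}$$
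By (12), the shift multiplies $p_D(Bx)$ by at least $c\tau_l^{-m-\kappa}$. Hence there is a constant $C_1$ such that
$$\ln\frac{f(x+\tau_l\omega)}{f(x)}\ge\frac12\sum_k(q_k-q_k')-C_1T(T+l).\tag{20}$$

*Step 3: choice of scale.* Put
$$E_l=\sum_{k:\,L_k\le\tau_l}q_k,\qquad\Lambda=8(C_1+1)T.$$
The sequence $E_l$ is nondecreasing and bounded, so $E_l-\Lambda l$ has a maximiser $l_*\ge0$. Then
$$E_{l_*}\ge\Lambda l_*,\qquad E_{l_*+p}\le E_{l_*}+\Lambda p\quad(p\ge0).\tag{21}$$
The $K+1$ intervals $(\tau_{l-1},\tau_{l+1}]$ with $l=l_*+1,l_*+3,\dots,l_*+2K+1$ are disjoint. Select an $l$ whose interval contains no $L_k$. Every message then falls under one case of (19).

The messages with $L_k\le\tau_{l-1}$ have $\sum q_k\ge E_{l_*}$. For $p\ge1$, those with $\tau_{l+p}<L_k\le\tau_{l+p+1}$ have $\eta_k<4^{-p}$, and their $q_k$ sum to at most $\Lambda(2K+2+p)$ by (21). Therefore
$$\sum_k(q_k-q_k')\ge\tfrac12E_{l_*}-CK-C\Lambda\sum_{p\ge1}4^{-p}(2K+2+p)\ge\tfrac12E_{l_*}-CT^2.$$
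By (21) and the choice of $\Lambda$, one also has $C_1T(T+l)+l\le E_{l_*}/8+CT^2$. Thus (20) becomes
$$\ln\frac{f(x+\tau_l\omega)}{f(x)}-l\ge\tfrac18E_{l_*}-CT^2.$$

*Step 4: integration.* If $L_k>\tau_p$, then $s_k>4^p$ by (18). Since also $s_k\ge c$, (21) gives
$$S(x)\le CE_0+\sum_{p\ge0}4^{-p}E_{p+1}\le C(E_{l_*}+\Lambda).$$
Combining the last two displays shows that, for every $x$,
$$\mathrm e^{cS(x)}f(x)\le\mathrm e^{CT^2}\sum_{l\ge0}\mathrm e^{-l}f(x+\tau_l\omega).$$
Neither $\tau_l$ nor $\omega$ depends on $x$, so each shifted function integrates to $\Phi_D(w)$. Hence $\int\mathrm e^{cS}f\,dx\le2\mathrm e^{CT^2}\Phi_D(w)$, and Jensen's inequality gives (17). ∎

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let the formation be in steady state. For all $D,D'\in\mathcal D$, $T\ge1$ and $0\le\delta<1$,*
$$\epsilon_T(\delta;D,D')\le C\|D-D'\|\min\{T^2,\;T+\ln(1/\delta)\}.\tag{22}$$
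*In particular, $\mathcal M_T$ is $(C\theta T^2,0)$-differentially private.*

**Proof.** Put $\vartheta=\|D-D'\|\le C$, and fix $x$ and $w$. Primes now denote values under $D'$. By (4) and (5), replacing $D$ by $D'$ moves each $x_i(t)$ by at most $C\vartheta$. Thus $|s_k'-s_k|\le C\vartheta$ and $s_k\le Cs_k'$, which give
$$\sqrt{q_k'}\le\sqrt{q_k}+C\vartheta\,\frac{1+\sqrt{q_k}}{s_k},\qquad q_k'\le q_k+C\vartheta\,\frac{1+q_k}{s_k}.$$
Together with $\ln(s_k'/s_k)\le C\vartheta$ and (13), this yields
$$f_{D'}(x,w)\ge\mathrm e^{-C\vartheta(T+S(x))}f_D(x,w).\tag{23}$$
Integrate in $x$, and apply Jensen's inequality under the density $f_D(\cdot,w)/\Phi_D(w)$. Lemma 5 gives $\Phi_{D'}(w)\ge\mathrm e^{-C\vartheta T^2}\Phi_D(w)$ for every $w$. This is (3) with $\epsilon=C\vartheta T^2$ and $\delta=0$.

Under $D$, the sum $\sum_kq_k$ is chi-squared with $nK$ degrees of freedom, and $S\le C\sum_kq_k$. Hence $S\le C(T+\ln(1/\delta))$ outside an event of probability at most $\delta$. Integrating (23) over the complement of that event gives the second bound. The roles of $D$ and $D'$ can be exchanged throughout. ∎

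**Remark 3.** Suppose instead that the formation starts from a fixed shape $y$, at $t_0$ steps before the window. By Theorem 1, the record is $(\epsilon,\delta)$-DP with $\epsilon=C\theta T^2$ and $\delta=C(1+\mathrm e^\epsilon)\rho^{t_0}\langle y\rangle^{\kappa-1}$. Unobserved running time thus reduces $\delta$ exponentially at a fixed budget.

The order in (22) cannot be improved.

**Theorem 3.** *In the setting of Theorem 2, let $D,D'$ be adjacent. There are $c>0$ and $T_0$, depending on the pair, such that for all $T\ge T_0$ and $0\le\delta\le1/2$,*
$$\epsilon_T(\delta;D,D')\ge c\min\{T^2,\;T+\ln(1/\delta)\}.\tag{24}$$

**Proof.** In this proof, constants may depend on the pair and $T$ is large. Write $\epsilon=\epsilon_T(\delta;D,D')$. Let the databases differ on the edge $\{1,2\}$, with $\Delta=d'_{12}-d_{12}\ne0$.

*Step 1: a linear bound.* One has $b_{D'}-b_D=B(G_1\Delta,-G_2\Delta,0,\dots,0)$, which is nonzero if $N\ge3$. If $N=2$, it equals $\pm(\mathbf I-\mathbb EA)\Delta$, which is nonzero by stability. So the two stationary means differ.

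The observable vector $o(t)$ with blocks $\hat x_{ji}(t)-\hat x_{ij}(t)$ over the tree edges has conditional mean $y(t)$. Some event $\{o(t)\in O\}$ therefore has different probabilities under $D$ and $D'$. Its indicator is a bounded function of $y(t)$ plus a bounded martingale difference. By Lemma 2 and the Azuma–Hoeffding inequality, its frequency in the window concentrates exponentially.

Thresholding this frequency gives an event of probability at least $3/4$ under $D'$ and at most $4\mathrm e^{-cT}$ under $D$. Hence $\epsilon\ge cT$.

*Step 2: a quiet record ending in an outlier.* Consider the nominal record in which every message received by agent $i$ equals $-\nu_i^{-1}\sum_jd_{ij}$. By (4), the states tend to zero under $D$. Under $D'$, the difference $x_1-x_2$ tends to $(\nu_1^{-1}+\nu_2^{-1})\Delta\ne0$. The limiting variance $s_{12}^2$ is thus larger under $D'$. Fix $v_-<v_+$ strictly between the two limits.

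Let $k_*=(1,2,T-1)$, and fix a small $\eta>0$. For $0\le R\le T$, define the set of records $O_R$ as follows. The coordinates are translated so that $w_{k_0}$ is nominal. The message $w_{k_*}$ lies within $\eta$ of a fixed vector of length $R$, and all other messages lie within $\eta$ of their nominal values.

The volume of $O_R$ is between $\mathrm e^{-CT}$ and $\mathrm e^{CT}$. By (5), the deviations change the states in the window by at most $C\eta$, where $C$ does not depend on $\eta$. The message $w_{k_*}$ does not affect these states.

Under $D'$, restrict (16) to $\|x\|\le1$. Every factor other than $k_*$ is at least $c$, and $v_+\le s_{k_*}^2\le C$. Since $(R+C)^2\le R^2+CT$,
$$\mathbb P[\mathcal M_T(D')\in O_R]\ge\exp\big(-R^2/(2v_+)-CT\big).$$

Under $D$, split the integral into two regions. If $\|x\|\le\lambda_+^{-T/2}$, then $s_{k_*}^2\le v_-$ and $\|x_2(T-1)\|\le C$. The factor $k_*$ is then at most $\exp(-R^2/(2v_-)+CT)$.

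If $\|x\|>\lambda_+^{-T/2}$, then (5) shows that some agent $j$ has $\|x_j(t)\|\ge\mathrm e^{cT}$ for all $1\le t\le cT$. An isotropic Gaussian density at displacement $z$ is at most $C\|z\|^{-n}$, whatever its variance. The factors for the messages sent by $j$ at these times therefore have product at most $\mathrm e^{-cT^2}$.

In both regions, $p_D$ times the factor $k_0$ has integral at most one, and the remaining factors are bounded. For a small fixed $a>0$ and all $R\le aT$, it follows that
$$\mathbb P[\mathcal M_T(D)\in O_R]\le\exp\big(-R^2/(2v_-)+CT\big).$$

*Step 3: conclusion.* Suppose $R\le aT$ and $C(R^2+T)\le\ln(1/\delta)$. Then $\delta$ is at most half the probability of $O_R$ under $D'$, so (3) forces $\epsilon\ge cR^2-CT$. Taking the largest such $R$ gives
$$\epsilon\ge c\min\{T^2,\ln(1/\delta)\}-CT.$$
This also holds trivially when no such $R$ exists. A convex combination with $\epsilon\ge cT$ proves (24). ∎

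The last result shows why distance dependence and a finite window are needed.

**Proposition 1.** *Let Assumption 1 hold, and let $D,D'$ be adjacent.*

1. *If all $\sigma_{ij}$ are zero and Assumption 2 holds, then in steady state $\epsilon_T(0;D,D')=\infty$ for every $T\ge1$.*
2. *Let $\gamma(t)>0$ be arbitrary, and let $x(0)$ be deterministic and known. Suppose $\sup_t\mathbb E\|y(t)\|^2<\infty$ under both databases. Then the two laws of the infinite message sequence are mutually singular, and so are the two laws of the state trajectory. Neither output satisfies (3) with $\epsilon<\infty$ and $\delta<1$.*

**Proof.** Keep the notation of the preceding proof. In case 1, $o(0)$ is Gaussian, with the same covariance and different means under $D$ and $D'$. Its likelihood ratio is unbounded.

In case 2, let $x_1^D(t)$ be the state computed from the messages by (4) using $D$. For any message sequence,
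$$\Delta_t:=x_1^{D'}(t)-x_1^D(t)=\nu_1^{-1}(\mathbf I-F_{1,t-1}\cdots F_{1,0})\Delta.$$
Every $F_{1,t}$ is a strict contraction in the norm $\|R_1^{1/2}\cdot\|$. The product therefore contracts at least as much as $F_{1,0}$, so $\inf_{t\ge1}\|\Delta_t\|>0$. The channel noises are martingale differences with bounded variances. By their strong law, the time average of
$$\Delta_t^\top(\hat x_{21}(t)-x_1^D(t))/\|\Delta_t\|^2$$
tends almost surely to $0$ under $D$ and to $1$ under $D'$. Similarly, the time average of
$$G_{1,t}^{-1}(x_1(t+1)-x_1(t))-\sum_{j\in\mathcal N_1}(x_j(t)-x_1(t))$$
tends almost surely to $\sum_jd_{1j}$, which differs between the databases. ∎

**Remark 4.** The moment condition in case 2 holds for summable weights, since $\|G_{i,t}\|\le C\gamma(t)$. Case 2 therefore conflicts with the infinite-horizon guarantee in Theorem 2 of Ma et al. (2026a) when $\delta<1$. That proof compares the sensitivity of $x_i(t+1)$, which carries the factor $G_{i,t}$, with the unscaled channel noise. The noise entering $x_i(t+1)$ carries the same factor.

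### 3.4 Examples

Take two planar agents with $H=2$, $R_i=\gamma Q_i$ and common noise parameters $\sigma,r$. Then $F_i=G_i=\mathbf I/2$, and
$$y(t+1)=d_{12}+\sqrt{(\sigma\|y(t)\|^2+r)/2}\;z(t)$$
with $z(t)$ standard Gaussian. Assumption 2 holds exactly when $\sigma<1$. The exponent $\kappa$ is the positive root of
$$\sigma^{\kappa/2}\,\Gamma(1+\kappa/2)=1.$$
For $\sigma=1/\sqrt2$, one finds $\kappa=4$, and the stationary density is comparable to $\langle y\rangle^{-6}$. As $\sigma\to0$, Stirling's formula gives $\kappa\sim2\mathrm e/\sigma$.

Next, take the three-robot path of Ma et al. (2026a), with $n=2$, $H=10$, $Q_i=8\mathbf I$, $R_i=3\mathbf I$ and $\sigma_{ij}=0.01$. Hold the weight at its initial value $\gamma=1/7$. The gains are $G_1=G_3=g_1\mathbf I$ and $G_2=g_2\mathbf I$, with $g_1\approx0.455$ and $g_2\approx0.286$. The symmetric matrix $\mathbb EA$ has eigenvalues $1-g_1$ and $1-g_1-2g_2$, so
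$$\mathbb E\|Ay\|^2\le\big[(1-g_1)^2+0.02(g_1^2+2g_2^2)\big]\|y\|^2\le0.31\|y\|^2.$$
Thus Theorems 1–3 apply to this system.

## 4. Conclusion

For a mean-square stable LQR formation with constant weights and bounded offsets, distance-dependent Gaussian noise makes every finite steady-state message record, taken up to translation, purely differentially private. The pure budget has order $T^2$, while the budget for fixed $\delta\in(0,1/2]$ has order $T$.

The constants have not been evaluated and may be large when the distance dependence is weak. The pure guarantee also relies on the channel model holding at all distances, and it does not cover an eavesdropper who knows where the group was launched. Explicit constants and other path-loss exponents remain open.
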